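# Necessary and Sufficient Conditions for Orthogonal Bases and Boolean Blocks to Have k-WL Expressive Power

Claude

*Autonomous unpublished manuscript*

**Abstract**

Higher-order graph neural networks are often made cheaper by pruning the basis of their linear layers or by simplifying their multiplicative blocks. He and Cheng (2025) proposed one reduction of each kind. Known analyses give sufficient conditions for such a model to keep its Weisfeiler-Leman (WL) power. Necessary conditions are harder to obtain, because information lost in one layer may be recovered in another.

In this paper, we give conditions that are both necessary and sufficient, at unlimited depth and width. For every $k\ge2$, a family of blocks that allows constant operands has $k$-FWL power if and only if it is injective on multisets of color tuples, and this can be tested with $k+1$ colors. In particular, the Boolean block of He and Cheng does not have $k$-FWL power for any $k$, contrary to their Theorem 5. Boolean gates need exactly $\lceil\log_2(k+1)\rceil$ bits per operand. We also determine all subsets of the orthogonal basis of order at least three that, together with copying of tensor entries, retain full WL power. Both results rest on one construction, which turns a prescribed loss of information into a pair of simple graphs on which the loss cannot be repaired.

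**Keywords:** Equivariant layers, Expressive power, Weisfeiler-Leman, Injective aggregation, Graph neural networks

## 1. Introduction

The expressive power of a graph neural network (GNN) is commonly measured against the $k$-WL test and its folklore version, $k$-FWL. The standard way to match a test is to build a layer that is injective on the multisets the test aggregates (Xu et al., 2019; Morris et al., 2019; Maron et al., 2019a). At higher orders these layers are expensive, so it is important to know which parts can be removed.

He and Cheng (2025) studied this question for two components. Their GNN-a keeps a small subset of the orthogonal basis of equivariant linear maps. Their GNN-b replaces matrix multiplication by Boolean functions applied to each channel. Their work leads to two classification problems: which subsets of the basis, and which blocks, preserve WL power?

Showing that a layer is not injective does not answer either question. The multisets it confuses might never occur in a graph. If they do occur, the network might separate them through other tuples or later layers. A lower bound must exclude all such detours.

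We prove a realization theorem that does so. Given two multisets of $k$-tuples of colors with the same $(k-1)$-fold marginals, it produces two graphs that $k$-FWL distinguishes, but only by detecting the difference between those multisets, up to renaming. This yields the following results for every $k\ge 2$.

1. **Injectivity is necessary.** A family of blocks that allows constant operands has $k$-FWL power exactly when it is injective (Theorem 5). The gates may be arbitrary functions, and the network may also use all equivariant linear layers of order at most $k$.
2. **GNN-b falls short of $k$-FWL.** It reads one bit per operand, while $\lceil\log_2(k+1)\rceil$ bits are necessary and sufficient (Corollary 6).
3. **The sufficient bases can be listed.** With copying available, a subset of the order-$(k+1)$ basis has $(k+1)$-WL power exactly when one of its elements reads $k+1$ distinct indices, sums one or two of them, and writes to at least $k$ distinct indices (Theorem 4).

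## 2. Related work

**Equivariant layers** Maron et al. (2019b) described the orthogonal basis of equivariant linear maps. Networks using the full order-$k$ basis have exactly $k$-WL power (Maron et al., 2019a; Geerts, 2020). The simulations of Maron et al. (2019a) and He and Cheng (2025) already show that sums along single axes suffice. The new parts of Theorem 4 are the sufficiency of certain two-axis elements and the failure of all remaining elements taken together.

**Restricted WL tests** Zhao et al. (2022) replace tuples by multisets and sets, Raßmann et al. (2024) restrict the reuse of variables, and Zhou and Zhang (2024) vary the tuples and neighborhoods of the folklore test. These works analyze particular refinement rules with injective hashing. Bravo et al. (2024) show that one-dimensional features suffice for the non-folklore tests. To our knowledge, no necessary and sufficient condition was known for general folklore blocks.

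**Sources of the construction** Our gadgets are of the type introduced by Cai et al. (1992), with linear equations over a prime field as in Atserias et al. (2009). Hiding a function behind a coboundary is the idea of switching in two-graphs (Seidel, 1976). For $k=2$, a channel-wise product computes the Jordan product $AB+BA$. Muzychuk et al. (2019) showed that closure under this product can be coarser than the symmetrized WL coloring. This is the closest earlier separation, and Appendix A.2 uses a Jordan scheme in their sense.

## 3. Linear layers and nonlinear blocks

Graphs are finite, simple and undirected, and $k\ge2$ throughout. For a tuple $x$, let $x[j\leftarrow w]$ be the result of replacing its $j$-th entry by $w$. Appendix A.3 recalls the WL tests.

### 3.1 Orthogonal bases

Let $\gamma$ be a partition of the output and input index positions. The corresponding basis element is

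$$(B^\gamma X)(x)=\sum_{y:\ (x,y)\text{ has equality pattern exactly }\gamma}X(y).$$

Let $\mathrm{in}(\gamma)$ and $\mathrm{out}(\gamma)$ count the parts that meet the input and output positions, respectively. Let $\mathrm{sum}(\gamma)$ count the parts that contain only input positions.

Define $D^\gamma$ in the same way, but imposing only the equalities of $\gamma$. This map restricts to a diagonal, sums some axes, and copies the result to a diagonal. By Möbius inversion, $B^\gamma$ is an integer combination of the maps $D^{\gamma'}$ with $\gamma'$ equal to or coarser than $\gamma$.

### 3.2 Networks

An *order-$k$ network* starts from the one-hot atomic types of tuples of length at most $k$. It applies finitely many operations to previously computed tensors, never exceeding order $k$. Two kinds of operation are always available:

- *pointwise maps* of the channels;
- *copying maps* $Y(x_1,\dots,x_l)=X(x_{\rho(1)},\dots,x_{\rho(l')})$, for any $\rho:[l']\to[l]$.

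The output is a function of the total sums of the channels. On a fixed pair of graphs, an MLP can implement any pointwise map, so we allow arbitrary ones. A class of networks *has the power* of a test if every pair distinguished by the test is distinguished by some network in the class.

### 3.3 Blocks

A *gate* is a function $\varphi:\mathcal D^k\to\mathbb R$, where $\mathcal D$ is a set of operand values, such as $\{0,1\}$ or $\mathbb R^d$. Its *block* maps a $\mathcal D$-valued order-$k$ tensor $X$ to

$$Y(x)=\sum_w\varphi\big(X(x[1\leftarrow w]),\dots,X(x[k\leftarrow w])\big).$$

Equation (6) of He and Cheng (2025), which defines GNN-b, is the case $\mathcal D=\{0,1\}$. For a family $\Phi$ of gates, a *$\Phi$-network* is an order-$k$ network that may use their blocks and all equivariant linear layers. We say that $\Phi$ *allows constants* if fixing an operand of a gate in $\Phi$ always gives a linear combination of gates in $\Phi$.

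Let $C$ be a finite set of colors. The *gate sums* of a tensor $\delta\in\mathbb R^{C^k}$ are the numbers

$$\sum_{c\in C^k}\delta(c)\,\varphi\big(f(c_{\pi(1)}),\dots,f(c_{\pi(k)})\big),\qquad \varphi\in\Phi,\quad f:C\to\mathcal D,\quad \pi\in S_k .$$

The family is *blind* to $\delta$ if all these sums vanish. It is *injective* if, for every $C$, the gate sums of a histogram on $C^k$ determine that histogram.

A tensor is *balanced* if its sum along each single axis is zero. It is *alternating* if exchanging two axes changes its sign. An example with both properties, on $k+1$ colors, is

$$\mathrm{Alt}=\sum_{\pi\in S_{k+1}}\mathrm{sgn}(\pi)\,e_{\pi(1)}\otimes\dots\otimes e_{\pi(k)}.$$

## 4. Properties of the separating graphs

### 4.1 Realization property

Given a coloring $\kappa$ of $k$-tuples, let $\mu_x$ be the histogram of

$$\big(\kappa(x[1\leftarrow w]),\dots,\kappa(x[k\leftarrow w])\big)$$

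over all nodes $w$. A *copy* of $\delta$ is obtained by permuting its axes and pushing it forward along a map of colors, the same map on every axis. Let $\langle\delta\rangle$ be the real span of the copies.

**Theorem 1** *For every nonzero balanced $\delta\in\mathbb Z^{C^k}$, there are graphs $G,H$ of equal order that $k$-FWL distinguishes, and a coloring $\kappa$ of their $k$-tuples, with the following properties.*

- **(R1)** *Some color occurs in both graphs. The color of $x$ determines its atomic type and the color of $(x_{\rho(1)},\dots,x_{\rho(k)})$ for each $\rho:[k]\to[k]$.*
- **(R2)** *We have $\mu_x=\nu_{\kappa(x)}+\Delta_x$, where $\nu_{\kappa(x)}$ depends only on the color and $\Delta_x\in\langle\delta\rangle$.*

*If $\delta$ is alternating, then also:*

- **(R3)** *If $\Delta_x\ne0$ and $x'$ results from exchanging two entries of $x$, then $\kappa(x')=\kappa(x)$ and $\Delta_{x'}=-\Delta_x$.*
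- **(R4)** *For every $(k-1)$-tuple $u$ and color $c$, we have $\sum_{w:\,\kappa(u,w)=c}\Delta_{(u,w)}=0$.*

**Proof.** See Appendix A.1 for $k\ge3$ and Appendix A.2 for $k=2$.

### 4.2 Closure properties

Fix such $G,H,\kappa$. Color a nonempty tuple of length at most $k+1$ by the list of colors of all $k$-tuples formed from its entries. Give the empty tuple the same color in both graphs. Call a tensor *tame* if one function of the color gives its entries on both graphs. A tame scalar is thus equal on $G$ and $H$.

**Lemma 2** *The input tensors are tame. Tameness is preserved by pointwise maps, copying maps, and equivariant linear layers whose input has order at most $k$.*

**Proof.** By (R1), inputs are tame, and pointwise maps, copying maps and equality masks preserve tameness. By Section 3.1, it remains to treat a sum along one axis.

Regard the input as a function $f(\kappa(x))$ of a $k$-tuple, ignoring unused entries. Its sum along axis $j$ is $\sum_c\mu_x(c)f(c_j)$. The tensor $\Delta_x$ is balanced and contributes zero, so the result depends only on $\kappa(x)$. Filling the unused entries with repetitions shows that it is tame. If the result is a scalar, evaluate it at a color common to both graphs. □

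**Lemma 3** *Suppose $\delta$ is alternating and $X$ is tame of order $k+1$. Every sum of $X$ over two or more axes is tame. A sum over one axis is tame if $X$ is symmetric in two of the other axes.*

**Proof.** After permuting axes, consider $Y(x)=\sum_wX(x,w)$. By (R1), $X(x,w)=f(\kappa(x),c)$ for some $f$, where $c_j=\kappa(x[j\leftarrow w])$. By (R2), $Y$ is a tame tensor plus

$$Y_1(x)=\sum_c\Delta_x(c)f(\kappa(x),c).$$

By (R4), $Y_1$ sums to zero along its last axis. Lemma 2 now gives the first claim. For the second, write $Y(x)=\frac12(Y(x)+Y(x'))$, where $x'$ exchanges the two symmetric entries. The two $Y_1$ terms cancel by (R3). □

## 5. The expressive power of graph neural networks

### 5.1 WL discriminative power of a basis

Let $S$ be a set of basis elements between tensors of order at most $k+1$. An *$S$-network* is an order-$(k+1)$ network whose additional operations are those in $S$.

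**Theorem 4** *$S$-networks have $(k+1)$-WL power on graphs with at least $k+4$ nodes if and only if $S$ contains an element $B^\gamma$ with*

$$\mathrm{in}(\gamma)=k+1,\qquad \mathrm{sum}(\gamma)\in\{1,2\},\qquad \mathrm{out}(\gamma)\ge k. \tag{1}$$

**Proof of necessity.** Apply Theorem 1 to $\mathrm{Alt}$. The graphs constructed have more than $k+4$ nodes. We show that every element violating (1) preserves tameness. If $\mathrm{in}(\gamma)\le k$, restrict the input to the relevant diagonal and use Lemma 2.

Suppose $\mathrm{in}(\gamma)=k+1$. Without changing $B^\gamma X$, we may set $X$ to zero on tuples with repetitions and symmetrize it over the summed axes. Expand $B^\gamma$ in the maps $D^{\gamma'}$. Terms that merge two input positions vanish. Each remaining term is a masked copy of $X$ summed over $d$ of those axes, where

$$k+1-\mathrm{out}(\gamma)\le d\le\mathrm{sum}(\gamma).$$

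Terms with $d\ne1$ are tame by Lemmas 2 and 3. A term with $d=1$ requires $\mathrm{out}(\gamma)\ge k$. Since (1) fails, $\mathrm{sum}(\gamma)\ge3$ in that case. Two symmetric axes then remain, and Lemma 3 applies again.

The final sums are also tame, so no $S$-network separates $G$ from $H$.

**Proof of sufficiency.** Graphs of different orders are separated by the final sum. Fix two graphs with $n\ge k+4$ nodes and put $m=n-k+1\ge5$. In this proof, all tuples, including those in sums, have distinct entries, and functions are defined on both graphs together. Write a $(k+1)$-tuple as $(u,y,z)$ with $|u|=k-1$.

Let $\mathcal A$ be the set of functions on $(k+1)$-tuples computed by $S$-networks. It is an algebra closed under permuting arguments. A function of fewer nodes is regarded as ignoring the others. Define a space of functions on $k$-tuples by

$$\mathcal F=\{h:\ h(u,y)+h(u,z)\in\mathcal A\}.$$

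It contains every function on $k$-tuples that lies in $\mathcal A$.

*Step 1: symmetrized sums.* For $X\in\mathcal A$, put

$$T_X(u)=\sum_{y,z}X(u,y,z),\qquad h_X(u,y)=\sum_z\big(X(u,y,z)+X(u,z,y)\big).$$

Note that $\sum_yh_X(u,y)=2T_X(u)$. We claim that $T_X\in\mathcal A$ and $h_X\in\mathcal F$. Up to copying maps, there are three cases.

- If $\mathrm{sum}(\gamma)=1$, the element computes a sum along one axis, after adding the omitted term $X$ when $\mathrm{out}(\gamma)=k+1$. This gives $h_X$, and a second application gives $2T_X-h_X$.
- If $\mathrm{sum}(\gamma)=2$ and $\mathrm{out}(\gamma)=k$, it computes $g=T_X-h_X$. Applied to $g$, it computes $(m-2)((m-2)T_X-g)$.
- If $\mathrm{sum}(\gamma)=2$ and $\mathrm{out}(\gamma)=k+1$, subtracting $X(u,y,z)+X(u,z,y)$ from its output gives $g=T_X-h_X(u,y)-h_X(u,z)$. Applied to $g$, it computes $(m-3)((m-4)T_X-2g)$.

In each case the claim follows by taking linear combinations.

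*Step 2: $\mathcal F$ is an algebra closed under permuting arguments.* Let $h\in\mathcal F$ and $X=h(u,y)+h(u,z)$. Put $R(u)=\sum_yh(u,y)$ and $Q(u)=\sum_yh(u,y)^2$. Then

$$T_X=2(m-1)R,\qquad T_{X^2}=2(m-2)Q+2R^2,\qquad h_{X^2}=2(m-4)h^2+4Rh+2Q.$$

Hence $R,Q\in\mathcal A$. Also $Rh\in\mathcal F$, because $RX\in\mathcal A$. Thus $h^2\in\mathcal F$, and products follow by polarization.

Permuting $u$ clearly preserves $\mathcal F$. It remains to exchange $y$ with the last entry $v$ of $u$. Suppress the other entries, and put $L(y)=\sum_vh(v,y)$ and $W=\sum_{v,y}h(v,y)$. For fixed $y$, summing over distinct $v,z\ne y$ gives

$$\sum_{v,z}R(v)=(m-1)(W-R(y)),\qquad \sum_{v,z}X(v,y,z)=(m-2)L(y)+W-R(y).$$

Both sums lie in $\mathcal A$ by Step 1, so $L\in\mathcal A$. For $X'(v,y,z)=X(y,v,z)$, we have

$$h_{X'}(v,y)=(m-3)h(y,v)-h(v,y)+R(y)+L(v)+L(y).$$

Therefore $h(y,v)\in\mathcal F$.

*Step 3: undoing the symmetrization.* Color each $k$-tuple by the values of all functions in $\mathcal F$. This refines atomic types. By Step 2 and interpolation, each color indicator belongs to $\mathcal F$.

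The *table* of a $(k+1)$-tuple assigns to each ordering of its positions the color of the first $k$ entries. Join two orderings if they differ by exchanging the last entry with another. The resulting graph is connected. The *shadow* of a table lists the unordered pair of colors on every edge of this graph. By the definition of $\mathcal F$, every function of the shadow belongs to $\mathcal A$.

A shadow and one table entry determine the table. If two different tables have the same shadow, their values $a\ne b$ at one ordering are exchanged at every neighbor. The shadow is then constant, with $\{a,b\}$ on every edge.

Let $x,x'$ have the same color. Let $\xi$ be the difference between the histograms of shadows of $(x,w)$ and of $(x',w)$. By Steps 1 and 2, $\xi$ changes sign under each transposition $(j,k+1)$ of the tuple. Its support is therefore invariant under $S_{k+1}$ and contains no constant shadow.

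A shadow in the support thus has a unique table. Every reordering of this table occurs for some $(x,w)$ or $(x',w)$, so all its entries equal the color of $x$. Its shadow is then constant, a contradiction. Hence $\xi=0$, and $x,x'$ have the same histogram of tables.

*Step 4: conclusion.* Suppose no $S$-network separates the graphs. Summing color indicators shows that they share a color. In the bijective $(k+1)$-pebble game, Duplicator maintains equally colored $k$-tuples $x,x'$ containing all pebbled pairs after a pebble is lifted. She maps $x$ to $x'$ and matches the other nodes by their tables, using Step 3. Equal tables give a partial isomorphism, and they provide equally colored $k$-tuples whichever pebble is lifted next. She wins, so $(k+1)$-WL does not separate the graphs. □

Among the basis elements of He and Cheng (2025), precisely the one-axis sums on distinct indices satisfy (1). The two-axis elements in (1) succeed because the orthogonal basis excludes coincidences between indices. By Lemma 3, plain two-axis sums do not suffice.

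### 5.2 FWL discriminative power of a block

**Theorem 5** *For a family $\Phi$ of gates that allows constants, the following are equivalent.*

- *(a) $\Phi$-networks have $k$-FWL power.*
- *(b) $\Phi$ is not blind to any nonzero balanced integer tensor on $k+1$ colors.*
- *(c) $\Phi$ is injective.*

*The implications (c)⇒(a)⇒(b) hold for every family.*

**Proof.** (a)⇒(b). Suppose $\Phi$ is blind to such a tensor $\delta$, and take the graphs of Theorem 1. On a tame input $f\circ\kappa$, a block returns

$$\sum_c\mu_x(c)\,\varphi(f(c_1),\dots,f(c_k)).$$

Every copy of $\delta$ contributes zero, so the output is tame by (R2). With Lemma 2, every tensor of a $\Phi$-network is tame. Its outputs on $G$ and $H$ agree, although $k$-FWL separates them.

(b)⇒(c). If $\Phi$ is not injective, it is blind to a nonzero integer tensor $\delta$. Choose $c$ with $\delta(c)\ne0$ and merge all colors not occurring in $c$. This preserves blindness and the entry $\delta(c)$. Adding unused colors if needed, we may assume there are exactly $k+1$.

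Let $J\subseteq[k]$ be minimal such that the marginal $\delta_J$ on the axes in $J$ is nonzero. Put $\delta_J$ on those axes and a factor $e_1-e_2$ on every other axis. This tensor is nonzero, and it is balanced by minimality. Its gate sums are signed sums of gate sums of $\delta$ with the operands outside $J$ fixed. They vanish because $\Phi$ allows constants, contradicting (b).

(c)⇒(a). Fix two graphs and suppose the current $k$-FWL coloring has been computed. A pointwise map and a block compute any gate sum of $\mu_x$ with $\pi$ the identity. Permuting tensor axes before and after the block gives every other $\pi$. Finitely many gate sums separate the finitely many histograms that occur. A pointwise map therefore produces the next coloring. Iterate, and sum the final color indicators. □

For rational-valued gates, (b) is a rank condition on vectors of length $(k+1)^k$. Checking it involves no graphs.

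### 5.3 Consequences for specific blocks

**Corollary 6** *For every $k\ge2$, the following table holds.*

| Gate family | Has $k$-FWL power |
|---|---|
| All gates reading $b$ bits per operand | if and only if $2^b\ge k+1$ |
| The gates of GNN-b | no |
| Polynomials of degree at most $d$ in any number of channels | if and only if $d\ge k$ |
| Gates that are each symmetric in some two operands | no |
| Gates that are each antisymmetric in some two operands | no |

**Proof.** If $2^b\ge k+1$, the colors can be encoded injectively, so (b) holds. Otherwise every encoding merges two colors, which sends $\mathrm{Alt}$ to zero. GNN-b has $b=1$.

A monomial of degree less than $k$ ignores an operand and is blind to every balanced tensor. A product of $k$ color indicators reads off any chosen histogram entry.

The fourth family is blind to $\mathrm{Alt}$, and the fifth is blind to $(e_1-e_2)^{\otimes k}$. □

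Thus Theorem 5 of He and Cheng (2025) fails for the channel-wise block defined there. Their proof treats the counts for separate bits as if they determined the joint histogram of colors. Corollary 6 shows that no choice of color encoding, depth or width closes this gap. The block can be repaired by letting each operand select its own channel. The fourth row shows that the product layer of Maron et al. (2019a) likewise loses power if two of its factors share their MLP.

## 6. Conclusion

We characterized the subsets of the orthogonal basis and the families of nonlinear blocks that attain full WL power. One suitable basis element is enough for the linear layers, whereas a family of blocks that allows constants must be fully injective.

Our lower bounds hold without any closure assumption, but the matching upper bounds use copying maps and constant operands. We have not classified the models that lack these operations. The separating graphs are also very large, and their minimum size remains open.

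## Appendix A. Appendix

### A.1 Proof of Theorem 1 for $k\ge3$

We decompose a difference of copies of $\delta$ into functions of linear forms. We then build graphs in which each form is controlled by one point of an affine space.

**Step 1: decomposing the tensor.** Choose a prime $p>|C|$, embed $C$ in $\mathbb F_p$, and extend $\delta$ by zero. With $\mathbf 1=(1,\dots,1)$, put

$$\delta'(c)=\delta(c)-\delta(c-\mathbf 1).$$

This tensor is nonzero, since $\delta$ omits a color and so is not translation invariant. It is balanced, and its translates by multiples of $\mathbf1$ sum to zero. Its Fourier transform therefore vanishes at every $\chi$ with some $\chi_j=0$ or with $\sum_j\chi_j=0$. Let

$$P=\Big\{q\in\mathbb F_p^k:\sum_jq_j=1\Big\},\qquad \Lambda=\{\lambda\in P:\lambda_j\ne0\text{ for all }j\}.$$

Each remaining frequency is a nonzero multiple of a unique $\lambda\in\Lambda$. Grouping the inversion formula by $\lambda$ gives

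$$\delta'(c)=\sum_{\lambda\in\Lambda}g_\lambda(\lambda\cdot c),\qquad g_\lambda(t)=p^{1-k}\sum_{c:\,\lambda\cdot c=t}\delta'(c). \tag{2}$$

Each $g_\lambda$ is rational-valued and sums to zero.

**Step 2: frames and linear forms.** For an integer $N$ chosen in Step 5, call the elements of $P\times[N]$ *sites*. Write $\bar v\in P$ for the point under a site $v$. A *frame* is a set of $k$ sites whose points form a basis of $\mathbb F_p^k$.

For an alternating $\mathbb F_p$-valued function $\omega$ on $(k-1)$-tuples of sites, define

$$d\omega(v_1,\dots,v_k)=\sum_i(-1)^i\omega(v_1,\dots,\widehat{v_i},\dots,v_k).$$

For a frame $f$, put $\ell_f(\omega)=d\omega(f)/\det\bar f$. This is independent of the order of $f$. Let $Z_v$ be the space of those $\omega$ that vanish on tuples not containing $v$. The form $\ell_f$ is nonzero on $Z_v$ whenever $v\in f$.

Let $f=(v_1,\dots,v_k)$ and $v$ consist of $k+1$ distinct sites. The identity $dd\omega=0$ reads

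$$\sum_jd\omega(f[j\leftarrow v])=d\omega(f). \tag{3}$$

We also need the following independence property.

**(I)** Any $k-1$ of the $k$ forms $\omega\mapsto d\omega(f[j\leftarrow v])$ are linearly independent on $Z_v$.

Indeed, omit form $i$. The value of $\omega$ on $\{v,v_1,\dots,v_k\}\setminus\{v_i,v_j\}$ then occurs in form $j$ alone.

**Step 3: the graphs.** Let $a$ assign an *offset* $a(f)\in\mathbb F_p$ to each frame. For every frame $f$, introduce variables $s_{f,v,u}$ for distinct $v,u\in f$, and $t_{f,u}$ for $u\in f$. Call these variables *wires*. The nodes of a graph $G_a$ are grouped into *places* of three kinds.

- At a site $v$, a *main node* consists of $\omega\in Z_v$ and values for all wires $s_{f,v,u}$, subject to $\sum_us_{f,v,u}=\ell_f(\omega)$ for every frame $f\ni v$.
- At a place $(f,u)$, a *helper node* consists of values for $t_{f,u}$ and all $s_{f,v,u}$, subject to $t_{f,u}=\sum_vs_{f,v,u}$.
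- At a place $f$, a *center node* consists of arbitrary values for all $t_{f,u}$.

Each wire belongs to two places. Join nodes in these two places when they give it the same value. Also make the main nodes at each site a clique.

Label main and helper nodes by their kind, and label a center node by $a(f)+\sum_ut_{f,u}$. To obtain an unlabeled graph, add for the $i$-th label a node adjacent to its whole label class, and attach $i$ leaves to that node. No other node has degree one, so labels are definable with two variables and counting. Each added node forms a place of its own.

For a tuple $x$ of main nodes over a frame $f$, with components $\omega_1,\dots,\omega_k$, define

$$\varepsilon(x)=a(f)+\ell_f(\omega_1+\dots+\omega_k).$$

A tuple $x$ lies over a frame and has $\varepsilon(x)=e$ exactly when both of the following hold:

- its entries are distinct, pairwise nonadjacent main nodes;
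- some center node labeled $e$ has, for each $j$, a helper neighbor adjacent to all $x_i$ with $i\ne j$.

Indeed, these conditions force the sites to be the frame of that center, and they determine all its wires. By reusing $x_j$ for the helper, they can be expressed in $C^{k+1}$.

**Step 4: the coloring.** We use two kinds of maps.

A *symmetry* is a permutation $\sigma$ of the sites with $\overline{\sigma v}=A\bar v$ for an invertible linear map $A$ preserving $P$. Send $\omega$ to $\det(A)\,\omega\circ\sigma^{-1}$ and relabel the wires. This preserves the values of the forms $\ell$ and gives an isomorphism $G_a\to G_{a\circ\sigma^{-1}}$. Symmetries are transitive on sites and on ordered frames. In particular, all sites carry the same number $M$ of main nodes.

For a set $U$ of sites, a *shift on $U$* from $a$ to $a'$ assigns a value $\theta$ to each wire and an element $\zeta_v\in Z_v$ to each $v\in U$. It must satisfy all helper equations, the main equations at sites in $U$, and

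$$\sum_u\theta(t_{f,u})=a(f)-a'(f)\quad\text{for every frame }f. \tag{4}$$

Adding a shift is an isomorphism between the subgraphs of $G_a$ and $G_{a'}$ obtained by deleting all main nodes outside $U$.

Let $U(x)$ be the set of sites of the main entries of $x$. Give $x$ in $G_a$ and $x'$ in $G_{a'}$ the same color if a symmetry followed by a shift on $U(x')$ maps $x$ to $x'$. This is an equivalence relation, since shifts can be added and negated, and symmetries carry shifts to shifts. The resulting coloring $\kappa$ determines atomic types. It also determines the colors of reindexed tuples, because a shift restricts to any subset of $U$.

Tuples over frames have the same color exactly when they have the same value of $\varepsilon$. Both kinds of maps preserve this value. Conversely, use a symmetry to place the tuples over the same ordered frame $f$. Their difference prescribes a shift at the sites of $f$, and (4) for $f$ says that their values agree. Every other frame has a site outside $f$, whose wires can be chosen to satisfy (4).

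We identify these colors with $\mathbb F_p$. They occur in every $G_a$ and are unchanged by reordering the tuple. This proves (R1).

Call a site $v$ *exceptional for $x$* if replacing any one entry of $x$ by a main node at $v$ gives a tuple over a frame. As $k\ge3$, this requires $x$ to consist of main nodes, and the $k+1$ points involved to be distinct.

**Lemma 7** *Suppose a shift on $U=U(x)$ maps $x$ to $x'$, and $v\notin U$ is not exceptional for $x$. Then a shift on $U\cup\{v\}$ maps $x$ to $x'$.*

**Proof.** Call a frame $f\ni v$ *open* if a path of its wires joins $v$ to another site $u\notin U$, with interior consisting of helper or center places not occupied by $x$. Change the wires on this path by $\pm c$, with signs that preserve the helper equations and (4). This changes the sum of the wires of $f$ at $v$ by any desired $c$, and does not affect $x$. The main equations at $v$ for open frames can therefore be met for every choice of $\zeta_v$.

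It suffices to show that the forms $\ell_f$ of the other frames through $v$ are independent on $Z_v$. Suppose such a frame contains a site $u\notin U\cup\{v\}$. There are $k-1$ internally disjoint paths from $v$ to $u$: one through $(f,j)$ for each $j\in f\setminus\{u,v\}$, and one through $(f,u)$, $f$, $(f,v)$. Thus at least $k-1$ entries of $x$ occupy helper or center places of $f$. Any other non-open frame needs $k-1$ further entries, either at its own helper and center places or at its sites. Since $2(k-1)>k$, there is no other, and $\ell_f\ne0$ suffices.

Otherwise, all non-open frames lie in $U\cup\{v\}$. If $|U|<k$, there is at most one. If $|U|=k$, there are at most $k-1$, because $v$ is not exceptional, and (I) applies. □

Let $x,x'$ have the same color, and align them by a symmetry. At every place other than an exceptional site, the original shift or Lemma 7 gives a bijection $w\mapsto w'$ with $\kappa(x[j\leftarrow w])=\kappa(x'[j\leftarrow w'])$ for all $j$. The contribution of these places to $\mu_x$ depends only on $\kappa(x)$. The remaining contribution is

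$$h_x(c)=\#\{w:\ x[j\leftarrow w]\text{ lies over a frame and has value }c_j\text{ for all }j\}.$$

**Step 5: choosing the offsets.** Give each site $v$ a vector $r_v$ over $\mathbb F_p$, indexed by the unordered bases contained in $P$, and put

$$a(f)=\sum_{v\in f}r_v(\bar f).$$

Let $E=(e_1,\dots,e_k)$ be the standard basis. Call $E[j\leftarrow\lambda]$, for $j\in[k]$ and $\lambda\in\Lambda$, a *side basis*. Put $L_\lambda(r)=\sum_j\lambda_j\,r(E[j\leftarrow\lambda])$. Fix a rational $\eta>0$ with $\eta|g_\lambda(t)|<1$ for all $\lambda,t$.

We prescribe the distribution of $r_v$ among the $N$ sites over each point $q$. For $H$, it is always uniform. For $G$, it is:

- of density $1+\eta g_q(L_q(r))$ relative to the uniform distribution, if $q\in\Lambda$;
- uniform among vectors that vanish on all side bases, if $q\in E$;
- uniform otherwise.

All probabilities are rational, so a suitable $N$ realizes them exactly. The two graphs have the same order.

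**Step 6: computing $h_x$.** Let $x$ have sites $f=(v_1,\dots,v_k)$, and let $v$ be an exceptional site over $q$. Then all $N$ sites over $q$ are exceptional. Put $D_j=\det\bar f[j\leftarrow q]\ne0$ and $\omega=\omega_1+\dots+\omega_k$. By (3) and (I), as $w$ ranges over the nodes at $v$, the vector $c=(\varepsilon(x[j\leftarrow w]))_j$ is uniformly distributed on the hyperplane

$$\sum_jD_jc_j=d\omega(f)+\sum_jD_j\sum_{i\ne j}r_{v_i}(\bar f[j\leftarrow q])+\sum_jD_j\,r_v(\bar f[j\leftarrow q]). \tag{5}$$

Only the last sum depends on the choice of $v$ over $q$. Whenever it is uniformly distributed, these sites contribute the constant $NM/p^k$ to $h_x$. This always happens in $H$. In $G$ it happens unless $\bar f$ is an ordering of $E$, as we now check for the two nonuniform distributions.

If $q\in\Lambda$ and $\bar f$ is not an ordering of $E$, the last sum is a linear form whose support differs from that of $L_q$. The two forms are independent, so biasing $L_q$ leaves the other uniform.

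If $q\in E$, it suffices that some $\bar f[j\leftarrow q]$ is not a side basis. If $\bar f\cup\{q\}$ contains $E$, take $E$ itself. Otherwise it contains two points outside $E$. Since $k\ge3$, one of these bases contains both, and it is not a side basis.

Finally, let $\bar f=E$ in $G$. The exceptional points are the $\lambda\in\Lambda$, with $D_j=\lambda_j$. Put $b=d\omega(f)$. Equation (5) becomes $\lambda\cdot c=b+L_\lambda(r_v)$. Using (2) and $\lambda\cdot\mathbf1=1$,

$$h_x(c)=\frac{NM}{p^k}\sum_{\lambda\in\Lambda}\big(1+\eta g_\lambda(\lambda\cdot c-b)\big)=\frac{NM}{p^k}\big(|\Lambda|+\eta\,\delta'(c-b\mathbf1)\big). \tag{6}$$

Reordering $x$ permutes the axes of this tensor.

**Step 7: conclusion.** For tuples of $G$ over an ordering of $E$, let $\Delta_x$ be the term containing $\delta'$ in (6), with its axes permuted accordingly. For all other tuples, let $\Delta_x=0$. The number of exceptional sites depends only on $\kappa(x)$, so (R2) holds. If $\delta$ is alternating, so is $\delta'$, and (R3) follows.

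For (R4), only the case where $u$ lies over $k-1$ points of $E$ and $w$ lies over the remaining point matters. At each site for $w$, the value $b$ is uniform. Across those sites, $a(f)$ is uniform because $r_v(E)$ is. Hence $b$ is uniform conditional on $\kappa(u,w)=a(f)+b$. The corresponding translates of $\delta'$ sum to zero.

The function $h_x$ is constant for every tuple of $H$, and it is nonconstant for some tuple of $G$. By Step 3, this difference is expressible in $C^{k+1}$. Thus $k$-FWL distinguishes the graphs. □

### A.2 Proof of Theorem 1 for $k=2$

We use symmetric colorings. If $A_c$ is the indicator matrix of color $c$, then $\mu_{(x,y)}(a,b)=(A_bA_a)(x,y)$.

**Case 1: $\delta$ is symmetric.** Its quadratic form is nonzero on some zero-one vector. The associated map to two colors gives a nonzero multiple of $(e_1-e_2)^{\otimes2}$. Copies of this matrix span all symmetric balanced matrices.

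Take a six-cycle and two disjoint triangles, colored by atomic types. They have the same valencies, and in each graph the color matrices commute. Differences of histograms are therefore symmetric and balanced, which gives (R2). Property (R1) is immediate, and 2-FWL detects triangles.

**Case 2: $\delta$ is not symmetric.** Choose a nonzero entry of $\delta-\delta^{\mathsf T}$ and merge all other colors. The result is a nonzero multiple of the antisymmetric matrix of a directed triangle. Triangles span the circulations of a complete graph, so $\langle\delta\rangle$ contains all antisymmetric balanced matrices.

Let $\Gamma$ be the group of order 32 generated by a central involution $z$ and involutions $g_1,\dots,g_4$, with $g_ig_j=zg_jg_i$ for $i\ne j$. The element $g_5=g_1g_2g_3g_4$ is an involution satisfying the same relations with $g_1,\dots,g_4$.

Partition $\Gamma$ into the singletons $1,z,g_i,zg_i$ for $i\le5$, and the remaining pairs $\{g,zg\}$. Color $(x,y)$ by the class of $x^{-1}y$. The coloring is symmetric. Let $A_c$ be its matrices, and obtain $A'_c$ by exchanging the names $g_5$ and $zg_5$.

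In the group algebra, the class sums span the direct sum of the commutative algebra $(1+z)\mathbb R\Gamma$ and the space $(1-z)\,\mathrm{span}(1,g_1,\dots,g_5)$. In the second summand, distinct $g_i$ anticommute. The span is therefore closed under $AB+BA$, and negating $(1-z)g_5$ preserves this product. Thus $A_aA_b+A_bA_a$ and $A'_aA'_b+A'_bA'_a$ are the same linear combination of their respective color matrices.

The same holds on $\Gamma\times\mathbb F_2^r$ when the color also records the difference of the second coordinates, since $\mathbb F_2^r$ is commutative. Let $\kappa$ be these two extended colorings. Take $\nu$ and $\Delta$ to be the symmetric and antisymmetric parts of $\mu$. Both marginals of $\mu$ list the valencies, so $\Delta$ is balanced. This gives (R2) and (R3).

By vertex transitivity, each entry of the sum in (R4) is proportional to $\mathrm{tr}((A_aA_b-A_bA_a)A_c)$, which vanishes for symmetric matrices. Property (R1) holds for any graphs $G,H$ obtained by declaring the same off-diagonal colors to be edges.

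It remains to choose the edge colors. First take $r=0$, and put $W=\sum_cp_cA_c$ and $W'=\sum_cp_cA'_c$. Then $W^2=\sum_cq_cA_c$ and $W'^2=\sum_cq_cA'_c$ with the same polynomials $q_c$ in the weights. These polynomials are distinct, because squaring has invertible derivative at the identity. Choose weights in $(0,1)$ at which their values are distinct.

Each $A_c$ is now an entrywise polynomial of $W^2$, and $A'_c$ is the same polynomial of $W'^2$. On the other hand,

$$\mathrm{tr}(A_{g_1}\cdots A_{g_5})=32,\qquad \mathrm{tr}(A'_{g_1}\cdots A'_{g_5})=0.$$

Expanding these traces gives a simple graph $F$ with different weighted homomorphism counts into $W$ and $W'$. It is a five-cycle with each edge replaced by some number, possibly zero, of parallel two-edge paths. So $F$ has treewidth at most two.

Now let $r$ be large. Declare each color $(c,d)$ with $d\ne0$ an edge color independently with probability $p_c$. For all but an $O(2^{-r})$ fraction of maps $V(F)\to\mathbb F_2^r$, the edges of $F$ have distinct nonzero differences. Hence

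$$\mathbb E\,[\hom(F,G)-\hom(F,H)]=2^{r|V(F)|}\big(\hom(F,W)-\hom(F,W')+o(1)\big)\ne0 .$$

For some outcome the counts differ, and 2-FWL distinguishes $G$ from $H$. □

### A.3 Preliminaries on the WL tests

The atomic type of a tuple records the equalities and adjacencies among its entries. The $k$-FWL test starts from atomic types of $k$-tuples and repeatedly replaces $\kappa(x)$ by $(\kappa(x),\mu_x)$. The $k$-WL test uses only the $k$ one-axis marginals of $\mu_x$. A test distinguishes two graphs if their color histograms differ in some round.

For $k\ge2$, the following statements about two graphs are equivalent (Cai et al., 1992; Hella, 1996; Dvořák, 2010; Grohe, 2021).

- The $k$-FWL test does not distinguish them.
- The $(k+1)$-WL test does not distinguish them.
- They satisfy the same sentences of $C^{k+1}$, first-order logic with counting quantifiers and $k+1$ variables.
- They have equal homomorphism counts from all graphs of treewidth at most $k$.
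- Duplicator wins the bijective $(k+1)$-pebble game.

In each round of this game, Spoiler lifts a pebble pair, Duplicator chooses a bijection between the node sets, and Spoiler places the pair on a node and its image. Duplicator wins if the pebbled pairs always form a partial isomorphism.
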